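# Shortest Path Problems with Recourse and Markov Arc Costs Are EXPTIME-Complete to Approximate

Claude

*Autonomous unpublished manuscript*

A vehicle must reach a destination in a network whose positive arc costs evolve as independent Markov chains, and it sees only the arcs at its current node. We show that approximating the least expected cost is EXPTIME-complete, even within an exponential factor and with two states per arc (four in undirected networks). The hard instances contain periodic arcs and exponentially large costs, and do not allow cheap waiting. We also show that comparing the optimal cost with a threshold is undecidable for discounted restless bandits whose finite-state arms are observed only when played, and hence for routing on a star. Finally, for undirected networks with independent nonnegative costs that do not change in time, we prove the conjecture of Polychronopoulos and Tsitsiklis on the value of information and give a randomized polynomial-time $O(n\log\log n/\log n)$-approximation.

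## 1. INTRODUCTION

A driver learns about congestion by driving, and what has been learned goes out of date. The simplest model with both features lets the cost of every arc follow its own Markov chain and reveals that cost only when the vehicle is about to use the arc. Earlier work has dealt with several neighboring formulations:

(a) If the costs never change, we obtain the i-SSPPR of Polychronopoulos and Tsitsiklis [14], a form of the stochastic Canadian traveller problem [13]. It is #P-hard and lies in PSPACE [14], and Fried et al. [3] proved it PSPACE-complete. On undirected networks with $n$ nodes, a simple heuristic is within a factor $2n$ of the expected cost under full information. It was conjectured in [14] that even an optimal policy can lose a factor $\Omega(n)$ against this benchmark.

(b) If the costs are Markovian and the network is acyclic, the problem can be solved in polynomial time [15]. Here the vehicle never returns to a node that it has left, so its memory of that node is of no use.

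(c) For general graphs with Markovian links, #P-hardness is known for related minimum-delay problems [1, 10]. In [1], the vehicle sees the entire network.

The closing section of [14] points to independent Markov arcs on general graphs as an apparently difficult case. Our main objective is to determine how difficult it is. We prove that, for positive costs, its approximation is EXPTIME-complete (Theorems 1 and 2). The lower bound holds for an exponential factor and two-state arcs, some of them periodic, when waiting is forbidden or expensive. Unlike NP-hardness or PSPACE-hardness, this excludes deterministic polynomial-time algorithms without any unproved assumption.

On a star network, the problem contains the discounted version of the restless bandit problem studied in [5, 11], in which an arm is observed only when played. We prove that the exact version of this bandit problem is undecidable for general finite-state arms (Theorem 3).

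The closest results are the PSPACE-hardness of fully observed restless bandits [12] and the undecidability of general partially observed decision processes [8]. In both, the controller's actions change the state of the system, which can therefore hold a computation. Our vehicle changes nothing except its own position. The idea behind our reductions is to hold the computation in *what the vehicle knows*. A bit is stored by having recently seen one set of arcs rather than another, and an integer is stored as the age of an observation.

Section 2 defines the model and Section 3 gives the upper bound. Sections 4 and 5 contain the two lower bounds. Section 6 returns to case (a), proves the conjecture of [14], and gives what is, to our knowledge, the first polynomial-time policy with approximation ratio $o(n)$ on undirected networks. Section 7 lists what remains open.

## 2. THE MODEL AND NOTATION

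A *Markov network* is a directed graph with $n$ nodes and $m$ arcs, with loops and parallel arcs allowed. Each arc $e$ carries a finite Markov chain $X_e(0),X_e(1),\ldots$ and has a cost $c_e(x)$ in each state $x$. The chains are independent and are unaffected by the vehicle. Transition matrices, initial distributions, and costs are rational, and $L$ denotes the length of the input in binary.

The vehicle starts at node $s$ at time 0. At time $k$, it sees the states of the arcs leaving its node, chooses one such arc $e$, pays $c_e(X_e(k))$, and reaches the head of $e$ at time $k+1$. In an undirected network, it sees and may use all incident arcs. A *policy* may depend on the whole history. The journey ends at node $t$, and $C_{OPT}$ is the infimum of the expected total cost. We call this problem the M-SSPPR.

**Assumption.** *In the M-SSPPR, all costs are positive and $t$ is reachable from every node.*

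Let $U$ be $n$ times the largest cost. The vehicle can always finish at a cost of at most $U$ by following a fixed path. Waiting is represented by a loop. In particular, allowing the vehicle to wait anywhere at a price above $U$ changes nothing.

The vehicle's moves depend only on what it has seen. Hence, given its history, the arcs remain independent, and each has the law obtained by running its chain forward from its last observation. We use this fact throughout.

The states of a two-state arc are called *open* and *closed*. The arc has *type* $(p,\mu)$ if

$$\Pr(\text{open at time }k+a\mid X_e(k))=p+\big(\mathbf 1[\text{open at time }k]-p\big)\mu^a. \tag{1}$$

Unless stated otherwise, it is initially open with probability $p$. It is *memoryless* if $\mu=0$. An *even* arc is open exactly at even times and an *odd* arc exactly at odd times; these are also two-state chains. A *fixed* arc has a single state.

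**Lemma 1.** *A directed instance with at most $K$ states per arc can be transformed in polynomial time into an undirected instance with at most $2K$ states per arc and the same optimal cost.*

**Proof.** Let $\gamma$ be half the least cost. Replace each arc $e=(i,j)$ by a new node $w_e$ and undirected arcs $\{i,w_e\}$ and $\{w_e,j\}$. At times $2k$ and $2k+1$, the state of the first arc consists of $X_e(k)$ and the parity of the time. It costs $c_e(X_e(k))-\gamma$ at time $2k$, and $2U$ at odd times. The second arc costs $\gamma$ at odd times and $2U$ at even times.

Paying $2U$ is never advantageous. A vehicle that avoids it crosses each pair of arcs in the direction of $e$, with the same costs and information as in the directed instance. ■

## 3. A DYNAMIC PROGRAMMING APPROXIMATION

The ages of the observations are unbounded, so dynamic programming leads to an infinite state space. We therefore truncate the horizon. Scale the costs so that the least is 1, fix $\epsilon\in(0,1)$, and let $T=\lceil U/\epsilon\rceil$. Stop the vehicle at time $T$ and charge it $U$ if it has not arrived. Let $V$ be the optimal cost of this truncated problem.

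A policy for the truncated problem can be completed by a fixed path, so $C_{OPT}\le V$. Conversely, a policy of expected cost $C$ is still traveling at time $T$ with probability at most $C/T$. Its truncated cost is thus at most $C+UC/T\le(1+\epsilon)C$.

As the state, we take the time, the current node, and the time and outcome of the last observation of every arc. With at most $K$ states per arc, there are at most $n(T+1)(K(T+1)+1)^m$ such states. Backward induction involves only rationals of length polynomial in $T$ and $L$. We have proved the following:

**Theorem 1.** *For the M-SSPPR, a number $V\in[C_{OPT},(1+\epsilon)C_{OPT}]$ and a policy of expected cost at most $V$ can be computed in time $2^{\mathrm{poly}(L,\log(1/\epsilon))}$.*

## 4. THE COMPLEXITY OF APPROXIMATION

We now show that exponential time is needed even for a very crude estimate. For a constant $c>0$, consider the following gap problem:

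INSTANCE: An instance of the M-SSPPR and a positive rational $B$, of total length $L$, such that either $C_{OPT}\le B$ or $C_{OPT}>2^{L^c}B$.

QUESTION: Is $C_{OPT}\le B$?

**Theorem 2.** *For some $c>0$, the gap problem is EXPTIME-complete. This holds for directed networks with at most two states per arc and two cost values, and for undirected networks with at most four states per arc.*

Membership follows from Theorem 1. By Lemma 1, it is enough to prove hardness for directed networks, which occupies the rest of this section.

### 4.1. A Game

We use a theorem of Goldwasser, Kalai, and Rothblum [4]: *every language in P has a public-coin interactive proof with perfect completeness and soundness error $1/2$, in which the verifier uses polynomial time and logarithmic space.* The verifier has one-way access to its coins and to the prover's messages.

Fix a language $\Lambda$ in EXPTIME and apply this theorem to an exponentially padded version of $\Lambda$. A configuration of the verifier, including the position of its input head, has length polynomial in the unpadded input $w$. Thus, we can compute from $w$, in polynomial time, a string $z_0\in\{0,1\}^\ell$ and a Boolean circuit $F$ that define the following game.

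At step $j=1,2,\ldots$, a prover chooses a bit $a_j$, a fair coin $b_j$ is then tossed in public, and

$$z_j=F(z_{j-1},a_j,b_j).$$

One bit of $z_j$, initially 0, is an acceptance *flag*. The configuration stops changing by step $T=2^\ell$. If $w\in\Lambda$, the prover has a strategy that raises the flag for every sequence of coins. Otherwise, no strategy raises it with probability above $1/2$.

Let $r$ be ten times the sum of $\ell$ and the size of $F$, increased if necessary to exceed a large absolute constant. Our network can only produce biased coins, so we replace $b_j$ by the parity of $r$ *coin bits*.

The *new variables* of a step are the prover's bit, the $r$ coin bits, and the gates of a circuit that computes the parity and then $z_j$. The *old variables* are the bits of $z_{j-1}$, which are among the new variables of the previous step. Let $\varphi$ be the usual formula in conjunctive normal form, of size $O(r)$, stating that every gate has the correct value.

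### 4.2. Keys and Coins

Let $M=\lfloor(4/3)^r\rfloor$. The arcs described below cost 1 when fixed or open, and $M$ when closed. In addition, every node has an arc to $t$ of cost $M$. The vehicle *fails* if it ever pays $M$.

**Keys.** A key has $r$ groups, each consisting of a *hub* joined by fixed arcs to $8r$ *tips*. The following arcs leave each tip:

(a) an even arc, followed by a fixed arc, leading to the next tip in an enumeration of all $8r^2$ tips, or to the *write exit* after the last tip;

(b) a *key arc* of type $(p,\mu)$, followed by an even arc, leading to the *read exit*;

(c) an odd arc to the hub of the next group, if there is one.

The intermediate nodes in (a) and (b) are private to the tip. We set $p=1/(4r)$ and choose $\mu$ below.

The vehicle *writes* the key by entering the first tip at an even time. Unless it fails, it must then use route (a) throughout. It sees every key arc and leaves by the write exit.

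The vehicle *reads* the key by entering the first hub at an even time. It is then at the tips at odd times, when route (a) is unavailable. It can try one tip per group, and it fails unless it finds an open key arc.

**Coins.** A coin node is entered at an even time. It has an even loop and a *coin arc* of type $(2/3,-1/2)$. By (1), a closed coin arc is certain to be open one step later, whereas an open one closes with probability $1/2$. The coin arc leads to a node with an odd arc, representing the value 0, and an even arc, representing the value 1.

If the coin arc is closed on arrival, the vehicle takes the loop and obtains the value 1. If it is open, the vehicle can cross at once and obtain the value 0. Taking the loop instead leads to failure with probability at least $1/2$.

### 4.3. The Network

There are $J=8r+1$ *banks*, arranged in a cycle. Round $j$ takes place in bank $j\bmod J$ and simulates step $j$ of the game.

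Each bank has a separate key for every occurrence of a literal in $\varphi$, and one *exit key* for the literal stating that the new flag is 1. A key for an old variable is read in the bank following the one in which it is written. All other keys are read in their own bank. A round has four stages:

1. The vehicle follows a path of $P$ fixed arcs.
2. It assigns values to the new variables, beginning with the prover's bit. Coin bits are obtained at coin nodes, and the other values by a free choice between two branches. On each branch it writes, in succession, all keys of this bank whose literal is made true by the chosen value.
3. For each clause of $\varphi$ in turn, it chooses a literal and reads the corresponding key.
4. It either moves to the next bank, or reads the exit key, whose read exit leads to $t$.

Every key is written at one place and read at one place, so its exits have well-defined continuations. All successful ways of reading a key take an odd number of steps. We can therefore insert fixed arcs so that keys and coin nodes are always entered at even times.

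Let $P\ge r$ be an even upper bound, polynomial in $r$, on the duration of stages 2–4 in the absence of failure. A round then lasts between $P$ and $2P$ steps. We set $\mu=1-1/(8P)$, so that

$$\mu^{4P}\ge\tfrac12,\qquad \mu^{(J-2)P}\le\tfrac12,\qquad \mu^{(J-1)P}\le e^{-r}\le p. \tag{2}$$

The origin is a copy of the first node of bank 1, without incoming arcs. In bank 0, the keys of old literals that are true in $z_0$ start with all their key arcs open. We regard them as written at time 0, in round 0.

A key that is read in round $j$ is *valid* if it was written in round $j$ (for a new variable) or in round $j-1$ (for an old one). Equivalently, its literal is true.

### 4.4. Analysis

Suppose first that $w\in\Lambda$. Let the vehicle follow the prover's winning strategy, cross each coin arc as soon as it is open, and assign the gates correctly. It reads only valid keys, and it takes the exit as soon as the flag is raised. In each group of a key, it tries a tip whose arc was open at the time of writing, if there is one. If it is ever left without an arc of cost 1, it goes directly to $t$.

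When a key is written, its arcs have been unobserved for at least $(J-2)P$ steps. By (1) and (2), each is open with conditional probability at least $p/2=1/(8r)$. Each group therefore contains an open key arc with conditional probability at least $1-e^{-1}>1/2$. The key is read at most $4P$ steps later, when such an arc is open with conditional probability at least $1/2$.

If $G$ groups contained an open arc, the reading thus fails with probability at most $2^{-G}$, and $E[2^{-G}]\le(3/4)^r$. At most $2PT$ keys are written in rounds $0,\ldots,T$. Hence,

$$C_{OPT}\le 2PT+M\cdot 2PT(3/4)^r\le 4PT. \tag{3}$$

Suppose next that $w\notin\Lambda$, and consider any policy of finite expected cost. Say that the vehicle *cheats* if it starts to read an invalid key, or takes the loop at a coin node while the coin arc is open.

A first cheat leads to failure with conditional probability at least $1/2$. We have seen this for coins. The arcs of an invalid key have been unobserved for at least $(J-1)P$ steps, so each tip that is tried has an open key arc with conditional probability at most $2p$. At most $r$ tips can be tried, and $2pr=1/2$.

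If the vehicle reaches $t$ without cheating or failing, it has satisfied $\varphi$ in every round. It has therefore played the game correctly and raised the flag within $T$ steps. We now bound the probability of this event.

On arrival at a coin node, the coin arc has been unobserved for at least $r$ steps. Its conditional probability of being open is thus within $2^{-r}$ of $2/3$. Moreover, the parity of $r$ independent bits of mean $1/3$ is within $3^{-r}$ of a fair bit. Consider a prover who simulates the vehicle and all arcs other than the coin arcs. On receiving $b_j$, it draws $r$ independent bits of mean $1/3$ conditioned on having parity $b_j$, and uses them as the coin bits. This is a legitimate strategy, because the vehicle chooses $a_j$ before visiting the coin nodes. Over $T$ rounds, and up to the first cheat or failure, the simulation differs from the true process in total variation by at most

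$$T\,(r2^{-r}+3^{-r})\le 1/4.$$

The vehicle therefore reaches $t$ without cheating or failing with probability at most $1/2+1/4$. Since it reaches $t$ almost surely, it fails with probability at least $1/8$, and

$$C_{OPT}\ge M/8. \tag{4}$$

Since $T\le2^{r/10}$ and $P=r^{O(1)}$, the ratio of (4) to (3) exceeds $2^{r/4}$. The instance, with $B=4PT$, is constructed in polynomial time and has length $r^{O(1)}$, with an absolute exponent. This completes the proof of Theorem 2. ■

**Remarks:**

1. Since P $\ne$ EXPTIME by the time hierarchy theorem, no deterministic polynomial-time algorithm approximates $C_{OPT}$ within the factor $2^{L^c}$.
2. Acting well is as hard as estimating the cost. Add an arc $(s,t)$ of cost $2^{r/8}B$. A deterministic policy with approximation ratio below $2^{r/8}$ takes this arc exactly when $w\notin\Lambda$. Computing even its first move is therefore EXPTIME-hard.

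## 5. UNDECIDABILITY FOR STARS AND RESTLESS BANDITS

A *restless bandit*, in the sense used here, consists of finitely many independent finite Markov chains, called arms, which evolve regardless of the player's actions. At each time, the player selects one arm, and then observes its state and pays the cost of that state. The objective is to minimize the expected discounted cost. All data are rational.

**Theorem 3.**

(a) *There is a fixed discounted restless bandit and a fixed rational threshold for which it is undecidable, given the initial distributions of the arms, whether the optimal cost is at most the threshold.*

(b) *The same holds for the M-SSPPR on a fixed directed network in which every arc is incident to $s$.*

We first simulate a counter machine on a *discounted network*, and then simulate that network by a bandit. A discounted network is a Markov network without a destination, with costs of either sign, in which the cost at time $k$ is multiplied by $\delta^k$.

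### 5.1. Storing an Integer as an Age

There is a two-counter machine whose halting problem is undecidable [9]. Following Conway [2], we express its steps as affine maps. If its states are $0,\ldots,Q-1$, encode state $q$ and counters $c_1,c_2$ by $x=Q2^{c_1}3^{c_2}+q$. The residue of $x$ modulo $N=6Q$ determines the state and which counters are zero. A step multiplies $2^{c_1}3^{c_2}$ by $1$, $2$, $3$, $1/2$, or $1/3$. It is thus given by a partial function

$$g(Nw+i)=a_iw+b_i,\qquad i\in I,\quad w=0,1,\ldots,$$

where $I\subseteq\{0,\ldots,N-1\}$, and $a_i\ge1$ and $b_i\ge0$ are integers. It is undecidable whether all iterates of $g$ are defined at a given $x_0$.

**Lemma 2.** *There is a fixed graph with the following property. Let $\delta=2^{-d}$, where $d$ is any positive common multiple of $N$ and the $a_i$. Then, the arcs can be given fixed costs and transition matrices, and initial distributions computable from $x_0$, so that the optimal discounted cost is zero if all iterates of $g$ are defined at $x_0$, and positive otherwise.*

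**Proof.** Closed arcs cost 2. All other costs lie in $[-1,1]$ and are zero unless specified. Every node always has an open or fixed arc, and there is a *sink* with a loop of cost zero.

The optimal cost-to-go lies in $[-4/3,4/3]$, because $\delta\le1/4$. After discounting, the continuations of two moves thus differ by at most $2/3$. We may therefore assume that the vehicle never takes an arc that costs at least 1 more than another arc at the same node.

*Forks.* A fork of type $(p,\mu)$ is a node with two outgoing arcs: an arc of type $(p,\mu)$ that costs $p-1$ when open, and a fixed arc of cost $p$. The vehicle takes the first exactly when it is open. If the fork is memoryless, or is stationary and has never been visited, the expected payment is zero. If the vehicle paid $\xi$ at its last visit, $a$ steps earlier, then by (1) the expected payment is $\xi\mu^a$.

*Timers.* A timer has a sign $\sigma=\pm1$ and a rate $\mu\in(0,1)$. It contains two forks $u$ and $v$ with second parameter $\mu$, each with a designated *good* outcome. Fork $v$ has $p=1/2$, and its good outcome is the one with payment $\sigma/2$. Let $\kappa=\delta^3\mu/2$. The good outcome of $u$ has payment $-\sigma\kappa$. That is, it is "open" with $p=1-\kappa$ if $\sigma=1$, and "closed" with $p=\kappa$ if $\sigma=-1$.

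To *set* the timer, the vehicle enters $u$ at an even time $k$. After a bad outcome, a path brings it to $v$ at time $k+3$. After a good outcome, a memoryless fork brings it to $v$ at time $k+2$ with probability $\delta\mu$, and to the sink otherwise.

A bad outcome at $v$ leads to the sink. A good outcome leads to a node with an odd arc that continues the journey and an even arc to the sink. Thus, the vehicle continues only if both outcomes were good, and it does so at time $k+4$.

Setting a timer has zero expected cost, whatever its age. Indeed, suppose that it was last set $a$ steps earlier. The expected payment at $u$ is $-\sigma\kappa\mu^a$. After either outcome at $u$, the expected payment at $v$, discounted to time $k$, is

$$\delta^3\cdot\tfrac{\sigma}{2}\mu^{a+1}=\delta\mu\cdot\delta^2\cdot\tfrac{\sigma}{2}\mu^{a}=\sigma\kappa\mu^a.$$

If the timer has never been set, both expectations vanish.

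To *read* the timer, the vehicle enters $v$ at an odd time. It pays $\sigma\mu^a/2$ in expectation, where $a$ is now the time since its last visit to $v$, and ends in the sink.

*Rounds.* For $i\in I$, let

$$\alpha_i=1+2a_i/N,\qquad \beta_i=2+N/a_i,\qquad \theta_i=1/\alpha_i .$$

Then, $1-\theta_i=2/\beta_i$ and $\alpha_i/\beta_i=a_i/N$. There are two banks, used alternately. For each $i$, each bank contains three timers: $D_i$, of sign $+1$ and rate $\delta^{\alpha_i}$; $R_i$, of sign $-1$ and rate $\delta$; and $W_i$, of sign $+1$ and rate $\delta^{\beta_i-1}$. These rates are rational by the choice of $d$. A round proceeds as follows:

1. The vehicle sets all timers of the current bank and then chooses some $i\in I$.
2. A memoryless fork may divert it to read $D_i$ in the other bank.
3. It goes around a cycle of $2a_i$ arcs any number $w\ge0$ of times and then follows a path of $2b_i$ arcs. We call $y=a_iw+b_i$ the *delay* of the round, with $y=\infty$ if it circles forever.
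4. One memoryless fork may divert it to read $R_i$ in the other bank, and a second to read $W_i$ in the current bank. Otherwise, it enters the other bank.

We insert fixed arcs, in the same way for all $i$, so that timers are set at even times and read at odd times. A round lasts $S+2y$ steps, for a constant $S$. The vehicle starts in bank 1. The arcs of bank 0 are given the initial laws they would have if the vehicle had begun a round there at time $-S-2x_0$ and had set all its timers.

Let $x$ be the delay of the preceding round, initially $x_0$. The expected cost of stages 2–4, discounted to the moment when $i$ is chosen, is

$$\pi_1k_1\,\delta^{2\alpha_ix}-\pi_2k_2\,\delta^{2y}\delta^{2(x+y)}+\pi_3k_3\,\delta^{2y}\delta^{2(\beta_i-1)y}.$$

Here, $\pi_1,\pi_2,\pi_3$ are the probabilities of the three diversions. The constants $k_1,k_2,k_3$ are positive rationals that do not depend on $x$, $y$, or these probabilities. The forks can realize any positive rational $\pi_1,\pi_2,\pi_3$ with sum below 1. We choose them so that the expression is a positive constant multiple of

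$$\Phi=\theta_iA+(1-\theta_i)A'-A^{\theta_i}(A')^{1-\theta_i},\qquad A=\delta^{2\alpha_i(x-i)},\quad A'=\delta^{2\beta_i(y-b_i)}. \tag{5}$$

By the weighted inequality of arithmetic and geometric means, $\Phi\ge0$, with equality exactly when $A=A'$. This condition reads $a_i(x-i)=N(y-b_i)$, that is, $x=Nw+i$. In that case, $y=g(x)$.

As long as the vehicle continues from round to round, all its observations are predetermined. A deterministic policy is therefore a sequence of choices $(i,w)$, and its cost is a sum of the terms (5) with positive weights. If all iterates of $g$ are defined at $x_0$, following them costs zero.

Otherwise, every policy makes a first choice with $\Phi>0$ at one of the finitely many points $x$ of the orbit. The weight of that round is bounded below, since all earlier choices are determined. For fixed $x$ and $i$, the positive values of $\Phi$ are bounded away from zero, because $\Phi\to\theta_iA>0$ as $w\to\infty$. The optimal cost is thus positive. ■

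### 5.2. Proof of Theorem 3

A bandit player has no location, so the vehicle's location must also be stored as knowledge. As in [12], we synchronize the arms by giving each a deterministic clock.

Let the graph of Lemma 2 have $n$ nodes and maximum out-degree $\Delta$. Put $\Pi=(\Delta+2)(2n+1)$, take $d$ to be a multiple of $\Pi$ as well, and let the discount factor be $\eta=\delta^{1/\Pi}$. There is an arm for each node, an arm for each arc, and an *idle* arm.

Time is divided into periods of $\Pi$ slots, and the arm of arc $e$ carries $X_e(k)$ throughout period $k$. A *check* consists of $n$ pairs of slots, one pair for each node. A period consists of:

1. $\Delta$ *look* slots, each followed by a tail check;
2. a *move* slot, followed by a tail check;
3. a *node* slot, followed by a head check.

Each node arm and arc arm also carries a *password*, which selects one slot from every pair in the period, uniformly and independently. Node arms draw new passwords in each node slot. Arc arms draw new passwords in each look or move slot. The initial password of node $s$ is deterministic.

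In a look slot, any arc arm may be played at no cost. In a move slot, any arc arm $e$ may be played at cost $c_e(X_e(k))$. In a node slot, any node arm may be played at no cost.

During a check, the idle arm costs 10. In pair $v$ of a tail check, the *eligible* arms are node $v$ and the arcs whose tail is not $v$. An eligible arm is free in the slot selected by its password. Head checks are defined in the same way, using heads.

Every other play incurs a large penalty. Finally, all costs in slot $j=0,\ldots,\Pi-1$ of a period are multiplied by $\eta^{-j}$, so that the costs listed above are discounted by exactly $\delta^k$ in period $k$.

Penalties can always be avoided. If the penalty is large enough, an optimal player therefore never incurs it with conditional probability $1/2$ or more. In particular, it never plays an arm with an unknown password during a check. By induction, it knows exactly two current passwords in each check: that of the node last selected (initially $s$) and that of the arc last selected.

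Consider a tail check with selected node $v$ and a selected arc with tail $v'$. If $v'=v$, exactly one of the two known arms is eligible in each pair, and the check costs $10n$. If $v'\ne v$, neither is eligible in pair $v'$ and both are eligible in pair $v$. The check then costs $10n$, plus 10 if the two passwords select the same slot of pair $v$. The later password is seen only after its arm has been selected, so the expected excess is 5. The same calculation applies to head checks.

A first mismatch in period $k$ thus costs $5\delta^k$ in expectation. It can save at most $3\delta^k/(1-\delta)\le4\delta^k$ on the move slots, whose costs lie in $[-1,2]$. Hence, an optimal player never causes a mismatch.

Its moves then form a walk from $s$, and it looks only at arcs leaving its current node. It is therefore following a policy of the network, with the passwords as private randomness. Conversely, the $\Delta$ look slots allow it to follow any policy of the network. The optimal cost of the bandit is thus $10n(\Delta+2)/(1-\delta)$ plus that of the network. Part (a) now follows from Lemma 2.

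For part (b), create a node for each arm, with a fixed arc from $s$ and a return arc that carries the arm, slowed down by a factor of two. Shift the costs so that all are at least 1. Add a memoryless arc $(s,t)$ that costs 1 with probability $1-\eta$ and is prohibitively expensive otherwise. The vehicle takes this arc as soon as it is cheap, which reproduces the discounting. Thus, $C_{OPT}$ is a fixed increasing affine function of the optimal cost of the bandit. ■

## 6. BOUNDS AND A HEURISTIC FOR STATIC COSTS

In this section, the network is undirected and connected. The arc costs are independent, nonnegative, and finitely supported, and they do not change in time. As in [14], $C_{FI}$ is the expected length of a shortest path. It is shown there that $C_{OPT}\le2nC_{FI}$.

### 6.1. The Value of Information

The next result proves the conjecture of [14]. The example is a search problem of Weitzman's type [16] in which all options are equally attractive.

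**Theorem 4.** *For every $n\ge3$, there is an undirected instance of the i-SSPPR with $n$ nodes and $C_{OPT}/C_{FI}=(n-1)/2$.*

**Proof.** Let $k=n-2$. For $j=1,\ldots,k$, arc $\{s,j\}$ costs $1/j$. Arc $\{j,t\}$ costs 0 with probability $2/(j+1)$, and 2 otherwise. The probability that $j$ is the largest index with a free arc to $t$ is

$$\frac{2}{j+1}\prod_{i=j+1}^k\frac{i-1}{i+1}=\frac{2j}{k(k+1)}.$$

The shortest path then has length $1/j$, so $C_{FI}=2/(k+1)$.

As long as no free arc has been seen, the optimal cost-to-go from $s$ is 1. This follows by induction on the number of unvisited nodes. Trying node 1 costs 1, and trying an unvisited node $j>1$ costs

$$\frac1j+\frac{j-1}{j+1}\Big(\frac1j+1\Big)=1 .$$

Thus, $C_{OPT}/C_{FI}=(k+1)/2$. ■

### 6.2. A Heuristic with a Sublinear Ratio

By Theorem 4, no comparison with full information can give a ratio $o(n)$. A direct comparison with the optimal policy can.

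**Theorem 5.** *For the undirected i-SSPPR with nonnegative costs, there is a randomized polynomial-time policy with expected cost $O(n\log\log n/\log n)\,C_{OPT}$.*

**Proof.** We may assume that $n$ is large. Let $H=\lceil\log n/\log\log n\rceil$, and divide the nodes into $H^2$ groups of nearly equal size. Let $B_0$ be the least positive cost value and let $B_j=2^jB_0$.

The vehicle first explores all nodes reachable at zero cost. It then runs phases $j=1,2,\ldots$, up to the first with $B_j\ge U$, and finally follows a fixed path. It stops whenever it meets $t$.

In phase $j$, call an arc *cheap* if its cost is at most $B_j/H$. To *sweep* from a node is to perform a depth-first search along cheap arcs, skipping nodes already swept in this phase. The phase consists of a sweep from $s$ followed by $H$ *actions*. An action names a group. The vehicle then visits each node of that group already known to be within distance $B_j$ of $s$, sweeps from it, and returns to $s$. The sweeps cost at most $2nB_j/H$ in total, and the trips at most $2B_jH\lceil n/H^2\rceil$. The phase therefore costs $O(nB_j/H)$.

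Let $Y$ be the random cost of an optimal deterministic policy. Some rule for choosing the actions reaches $t$ whenever $Y\le B_j$. Namely, simulate the optimal policy from its beginning, and whenever it steps to an unswept node, name the group of that node. Each such step uses an arc that is not cheap, so there are at most $H$ of them.

We can come within $1/4$ of the best success probability by sparse sampling [7]. Estimate the value of each action by averaging recursively estimated optimal values over $R$ simulated outcomes. Take $\lambda=1/(16H^2)$, and let $R$ be a large multiple of $H^6$. The recursion has $H^{O(H)}=n^{O(1)}$ nodes. By Hoeffding's inequality and a union bound, except with probability $1/(8H)$, all sample averages of the true values are within $\lambda$ of their means. The estimates are then within $H\lambda$ of the true values. Taking the best estimated action $H$ times loses at most $2H^2\lambda+1/8=1/4$.

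We finish with a standard doubling argument, as in [6]. Let $u_j$ be the probability of not having arrived after phase $j$. Then, $B_0u_0\le C_{OPT}$ and

$$u_j\le\Pr(Y>B_j)+u_{j-1}/4 .$$

Multiply by $B_j$ and sum over $j$. Since $\sum_jB_j\Pr(Y>B_j)\le2C_{OPT}$, we obtain $\sum_{j\ge0}B_ju_j\le6C_{OPT}$. The expected cost, including the final path, is $O(n/H)\sum_{j\ge0}B_ju_j$, as required. ■

## 7. OPEN PROBLEMS AND CONCLUSIONS

With static costs, the problem can be solved in polynomial space, and with Markovian costs on an acyclic network, in polynomial time. Once cycles are combined with Markovian costs, its approximation is EXPTIME-complete and its exact version is undecidable. Independence does not prevent this, because the vehicle's own information is enough to carry a computation.

Both lower bounds use periodic chains and prescribed initial distributions, and Theorem 2 also uses exponentially large costs. We have not settled the complexity of approximation when all arcs are stationary and positively correlated in time, or when waiting is cheap. For static undirected networks, Theorem 5 improves the linear ratio only by a nearly logarithmic factor. We do not know whether a ratio $n^{1-\epsilon}$ can be achieved in polynomial time.
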